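\documentclass{article}
\usepackage[letterpaper,textwidth=5.7in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{A Simple Proof of the Quantum Speedup for\\ Log-Concave Sampling from Local Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(x)=\sum_a\psi_a(x_{S_a})$ be a smooth, strongly convex function on $\R^d$ with condition number $\kappa$, and suppose that no coordinate enters more than $\Delta$ of the clauses $\psi_a$.
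Liu, Wang, and Ji (2026) proved that $\widetilde O(\Delta\sqrt\kappa\,d)$ quantum queries to the clauses suffice to sample from the density proportional to $e^{-f}$, and that $\widetilde O(\Delta\sqrt{\kappa d})$ suffice from a warm start.
Their proof constructs a coherent sampler for one-dimensional conditionals and takes its spectral gap from the entropy-contraction theorem of Ascolani, Lavenant, and Zanella.
We prove both bounds without either ingredient.
We use the one-coordinate Metropolis chain with a fixed step size, whose coherent update is exact and costs $4\Delta$ queries.
One variance inequality, proved by integration by parts, gives both the spectral gap of this chain and the overlaps needed for annealing.
Fixed-point amplitude amplification is the only result beyond textbook analysis that we use without proof.
\end{abstract}

\section{Introduction}

Log-concave sampling asks for a random point with density $\pi(x)\propto e^{-f(x)}$, where $f:\R^d\to\R$ is convex.
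We take $f$ to be $L$-smooth and $\lambda$-strongly convex.
Thus $\nabla f$ is Lipschitz and
\[
\lambda I\preceq\nabla^2f(x)\preceq LI\qquad\text{for almost every }x .
\]
The condition number is $\kappa:=L/\lambda$.

In many statistical models the potential is a sum of clauses that each read a few coordinates,
\[
f(x)=\sum_{a=1}^R\psi_a(x_{S_a}),\qquad S_a\subseteq[d].
\]
Put $D_m:=\{a:m\in S_a\}$, and call $\Delta:=\max_m|D_m|$ the \emph{occurrence number}.
Liu, Wang, and Ji \cite{LWJ26} proposed charging a quantum algorithm for each clause that it reads.

\begin{definition}[Quantum local query \cite{LWJ26}]
A local query is one use of either of the unitaries
\[
\ket{a,y,z}\mapsto\ket{a,y,z+\psi_a(y)},
\qquad
\ket{a,y,w}\mapsto\ket{a,y,w+\nabla\psi_a(y)} .
\]
We call these evaluation queries and gradient queries, respectively.
\end{definition}

For constant $\Delta$, they obtained a sampler with $\widetilde O(\sqrt\kappa\,d)$ local queries.\footnote{The notation $\widetilde O$ hides powers of $\log(\kappa d/\varepsilon)$, where $\varepsilon$ is the error.}
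The classical Gibbs sampler uses $\widetilde O(\kappa d)$ \cite{ALZ24}, and the quantum Metropolis-adjusted Langevin algorithm of \cite{CLL22} uses $\widetilde O(\sqrt\kappa\,d^2)$.

The algorithm of \cite{LWJ26} is a quantum walk for the Gibbs sampler, and most of the work goes into a single step.
That step finds a conditional mode by bisection, builds the rejection envelope of \cite{CGL22}, and amplifies the accepting branch.
It is approximate, and its cost depends on the current point, so perturbation and truncation arguments are also required.
The spectral gap is imported from \cite{ALZ24}.
A Metropolis step, in contrast, only compares two values of $f$.
This suggests the following question.

\begin{center}
\textit{Does the same speedup hold for the plain one-coordinate Metropolis chain?}
\end{center}

We show that it does, and that the gap of this chain has a short direct proof.

\subsection{Our results}

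We reprove the main result of \cite[Theorems 1 and 2]{LWJ26}, with explicit logarithmic factors.
Write $\ket\pi:=\int\sqrt{\pi(x)}\ket x\dd x$.

\begin{theorem}\label{thm:intro}
Let $f$ be $L$-smooth and $\lambda$-strongly convex with occurrence number $\Delta$, and let $0<\varepsilon\le1/2$.
A quantum algorithm prepares $\ket\pi$ to error $\varepsilon$, and hence samples from $\pi$ to total variation error $\varepsilon$, with
\[
O\bigl(\Delta\sqrt\kappa\,d\,\log^3(\kappa d/\varepsilon)\bigr)
\]
local queries.
From a $\beta$-warm start, $O\bigl(\Delta\sqrt{\beta\kappa d}\,\log^2(\beta/\varepsilon)\bigr)$ local queries suffice.
\end{theorem}

The model and the two kinds of start are spelled out in Section~\ref{sec:prelim}.
With a warm start, or with the minimizer placed at the origin as in \cite{LWJ26}, our algorithm makes no gradient queries.
Table~\ref{tab:compare} compares our proof with that of \cite{LWJ26}, which is the only earlier one we know.

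\begin{table}[ht]
\caption{Ingredients of the two proofs. A citation marks a result used without proof.}
\label{tab:compare}
\centering\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.41\textwidth}p{0.35\textwidth}@{}}
\toprule
Task & Liu, Wang, and Ji & This work\\
\midrule
Coherent update & Bisection, envelope \cite{CGL22}, amplified rejection \cite{YLC14}, truncation, perturbation bounds & One exact qubit rotation (Lemma~\ref{lem:update})\\[2pt]
Spectral gap & Entropy contraction \cite{ALZ24} & Lemma~\ref{lem:split} and one convolution\\[2pt]
Overlaps & Poincar\'e inequality and partition-function estimates in three cases & Lemma~\ref{lem:split} again, in one case\\[2pt]
State conversion & Spectrum of continuous walks \cite{CCH23}, slowly varying chains \cite{WA08} & Three-term recurrence, amplitude amplification \cite{YLC14}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Applications.}
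The hypotheses on $f$ are unchanged, so the theorem covers all the models treated in \cite{LWJ26}.
These include bounded-degree Gaussian Markov random fields, finite-element latent Gaussian models, and generalized linear models with sparse rows and columns.

\subsection{Techniques}

Scale so that $L=1$.
Our chain proposes a move of length at most $2$ in a random coordinate, and we need its gap to be $\Omega(1/(\kappa d))$.
The usual analysis compares such a chain with the Gibbs sampler.
A conditional distribution can be $\sqrt\kappa$ times wider than the step, and the comparison gives only $\Omega(1/(\kappa^2d))$ \cite[Section 7]{ALZ24}.
Secchi and Zanella \cite{SZ25} recover $\Omega(1/(\kappa d))$ when every proposal is tuned to the current conditional variance.
That route still requires information about each conditional, and still relies on \cite{ALZ24}.

We avoid the comparison by proving that, for any functions $g,g_1,\dots,g_d$,
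\[
\Var_\pi(g)\le\kappa\sum_{m=1}^d\bigl(\|g-g_m\|_{L^2(\pi)}+\|\partial_mg_m\|_{L^2(\pi)}\bigr)^2 .
\]
This is a Poincar\'e inequality in which $g$ may be smoothed differently in each direction.
We take $g_m$ to be an average of $g$ along coordinate $m$, centered at the end of a clipped gradient step.
Every move in the averaging window is accepted with probability at least $1/2$, so the Metropolis Dirichlet form bounds both terms.
The gradient step appears only in the analysis.
Taking $g_m=g$ instead bounds the overlaps along the line segment from a quadratic potential to $f$.

Several of these ideas have earlier sources.
The proof of the inequality is the classical $L^2$ duality method with Bochner's formula, keeping the Hessian term as Klartag \cite{Kla09} and Barthe and Klartag \cite[Proposition 10]{BK19} do.
Kook and Vempala \cite{KV26} use a closely related dual certificate for coordinate hit-and-run on convex bodies.
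Andrieu and Power \cite{AP26} bound Metropolis gaps by splitting $g$ into a smoothed part and a remainder; their transfer theorem applies the ordinary Poincar\'e inequality to one function smoothed in all directions.
To our knowledge, the inequality above and the resulting gap for a fixed step size are new.

The quantum tools are standard.
We use Szegedy's walk \cite{Sze04} in the move-and-coin form of \cite{LHP20}, its relation to Chebyshev polynomials (see \cite{CKS17}), and the approximate reflection of \cite{MNRS11}.
Like \cite{LWJ26}, we follow the annealing scheme of \cite{SBBK08,WA08}.
Linear interpolation of potentials is a familiar annealing path \cite{Nea01}.

\subsection{Discussion}

The speedup does not depend on resampling a coordinate from its conditional distribution.
In the worst case, steps of length $L^{-1/2}$ already give a gap of the same order.
The choice $g_m=\E_\pi[g\mid x_{-m}]$ in our inequality also recovers the Gibbs gap $1/(\kappa d)$ of \cite{ALZ24}.
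It does not recover their stronger statement about entropy, which the quantum algorithm does not need.
We do not address whether the query bounds are optimal, a question raised in \cite{LWJ26}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
As in \cite{LWJ26}, registers hold real numbers, the sets $S_a$ and the numbers $L,\lambda$ are known, and only queries are counted.
Rescaling $x$ preserves the sets $S_a$, so from now on
\[
L=1,\qquad\lambda=1/\kappa .
\]
To prepare $\ket\pi$ \emph{to error $\varepsilon$} is to output a state within Euclidean distance $\varepsilon$ of $\ket\pi\ket0$, up to a global phase.
Here $\ket0$ is the initial state of the ancillas.
Measuring such a state gives total variation error at most $\varepsilon$, since trace distance is at most Euclidean distance.

\paragraph{Initialization.}
The cold start in \cite{LWJ26} is centered at the minimizer of $f$.
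We need only a point $x_0$ with $\|\nabla f(x_0)\|\le\sqrt{\lambda d}$, and Remark~\ref{rem:center} recalls how to find one.
A \emph{$\beta$-warm start} is a state $\ket\mu=\int\sqrt{\mu(x)}\ket x\dd x$ with $\mu\le\beta\pi$.
It is supplied by a preparation circuit that we may run and invert.
This gives phase shifts about $\ket\mu$, which the state conversion in \cite{LWJ26} also uses.
For constant $\beta$, copies of $\ket\mu$ are enough (Corollary~\ref{cor:warm}).

\paragraph{The chain.}
From $x$, draw $m\in[d]$ and $t\in[-2,2]$ uniformly.
Move to $x+te_m$ with probability
\[
\alpha(x,m,t):=\min\{1,e^{f(x)-f(x+te_m)}\},
\]
and otherwise stay at $x$.
Call this kernel $P$.
It is reversible, because
\begin{equation}\label{eq:balance}
\pi(x)\,\alpha(x,m,t)=\min\{\pi(x),\pi(x+te_m)\}.
\end{equation}
Write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$.
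The Dirichlet form of $P$ is
\begin{equation}\label{eq:dirichlet}
\cE(g):=\langle g,(I-P)g\rangle_\pi
=\frac1{8d}\sum_{m=1}^d\int\!\!\int_{-2}^2\alpha(x,m,t)\,|g(x+te_m)-g(x)|^2\dd t\dd\pi(x).
\end{equation}

\paragraph{Amplitude amplification.}
A \emph{phase shift about} a unit vector $\ket a$ is a unitary $e^{\mathrm i\theta\ket a\bra a}$ with $\theta\in\R$.

\begin{lemma}[Fixed-point amplitude amplification \cite{YLC14}]\label{lem:amplify}
Let $0<p\le1$ and $0<\eta\le1/2$.
There is a list of $O(p^{-1}\log(1/\eta))$ angles, depending only on $p$ and $\eta$, with the following property.
For all unit vectors with $|\langle a|b\rangle|\ge p$, the alternating phase shifts about $\ket b$ and $\ket a$ by these angles map $\ket a$ to within distance $\eta$ of $\ket b$, up to a global phase.
\end{lemma}

\section{Quantum random-scan Metropolis sampler}

Section~\ref{sec:gap} bounds the gap of $P$, and Section~\ref{sec:walk} turns this bound into a quantum sampler.
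Pseudocode is in Appendix~\ref{app:algorithm}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Spectral gap of the one-coordinate update}\label{sec:gap}

Both analytic estimates in this paper come from the following inequality, proved in Appendix~\ref{app:split}.

\begin{lemma}[Split Poincar\'e inequality]\label{lem:split}
Let $\pi\propto e^{-f}$, where $f$ is $1$-smooth and $\lambda$-strongly convex.
Let $g,g_1,\dots,g_d\in L^2(\pi)$ be real, and suppose that each $g_m$ has a weak derivative $\partial_mg_m\in L^2(\pi)$.
Then
\[
\Var_\pi(g)\le\frac1\lambda\sum_{m=1}^d\bigl(\|g-g_m\|_\pi+\|\partial_mg_m\|_\pi\bigr)^2 .
\]
\end{lemma}

Choosing $g_m$ to be a one-dimensional average of $g$ gives the gap; see Appendix~\ref{app:gap}.

\begin{proposition}[Spectral gap with a fixed step size]\label{prop:gap}
Every $g\in L^2(\pi)$ satisfies $\Var_\pi(g)\le128\,\kappa d\,\cE(g)$.
\end{proposition}

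\subsection{Quantum walk for the Metropolis kernel}\label{sec:walk}

\paragraph{Coherent Metropolis update.}
Add a move register $(m,t)\in[d]\times[-2,2]$, initially in uniform superposition, and a coin qubit $c$, initially $0$.
Put $\alpha_1:=\alpha$ and $\alpha_0:=1-\alpha$.
Let $V$ be the rotation of the coin, controlled on $(x,m,t)$, that sends $\ket0$ to $\sqrt{\alpha_0}\ket0+\sqrt{\alpha_1}\ket1$.
Attaching these registers and applying $V$ is an isometry $T$ on $L^2(\R^d)$:
\[
(T\phi)(x,m,t,c)=\phi(x)\sqrt{\alpha_c(x,m,t)/(4d)} .
\]
Let $J$ perform the accepted moves: it sends $(x,m,t,1)$ to $(x+te_m,m,-t,1)$ and fixes $(x,m,t,0)$.
This map is a measure-preserving involution, so $J=J^\dagger=J^{-1}$.
It uses no queries.
The next two lemmas are proved in Appendix~\ref{app:walk}.

\begin{lemma}[Exact coherent update]\label{lem:update}
Each of $V$ and $V^\dagger$ can be implemented exactly with $4\Delta$ evaluation queries.
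The self-adjoint contraction $A:=T^\dagger JT$ satisfies $A(g\sqrt\pi)=(Pg)\sqrt\pi$ for all $g\in L^2(\pi)$.
\end{lemma}

The quantum walk is $W:=(2TT^\dagger-I)J$.
Averaging its powers singles out $\ket\pi$.
Below, $\Pi$ denotes the projection of all ancillas onto their initial state $\ket0$.

\begin{lemma}[Phase shifts about the target]\label{lem:filter}
For every integer $r\ge1$ there is a unitary $G$, using $O(r\Delta\sqrt{\kappa d})$ evaluation queries, such that
\[
G\ket\pi\ket0=\ket\pi\ket0,
\qquad
\bigl\|\Pi G\ket\phi\ket0\bigr\|\le2^{-r}\|\phi\|\quad\text{for }\ket\phi\perp\ket\pi .
\]
On unit inputs with ancillas in $\ket0$, the circuit $G^\dagger e^{\mathrm i\theta\Pi}G$ implements $e^{\mathrm i\theta\ket\pi\bra\pi}$ with error at most $2^{1-r}$.
\end{lemma}

\paragraph{Annealing from a Gaussian.}
Translate so that $x_0=0$.
By decreasing $\lambda$ if necessary, we could always arrange $\kappa>1$; but if $\kappa=1$, then $\pi=N(-\nabla f(0),I)$ and we simply prepare it directly.
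For $\kappa>1$, define
\begin{equation}\label{eq:schedule}
\begin{gathered}
q(x):=\langle\nabla f(0),x\rangle+\tfrac12\|x\|^2,\qquad s:=\lceil2\sqrt d\,\ln\kappa\rceil,\\
\lambda_i:=\kappa^{-i/s},\qquad f_i:=f+\frac{\lambda_i-\lambda}{1-\lambda}\,(q-f),\qquad\pi_i\propto e^{-f_i}\qquad(0\le i\le s).
\end{gathered}
\end{equation}
Then $\pi_0=N(-\nabla f(0),I)$ and $\pi_s=\pi$ exactly, so neither end of the path needs separate treatment.

\begin{lemma}[Overlaps along the path]\label{lem:overlap}
Each $f_i$ is $1$-smooth and $\lambda_i$-strongly convex, and $\langle\pi_{i-1}|\pi_i\rangle\ge1/2$ for $1\le i\le s$.
\end{lemma}

Amplitude amplification now carries each $\ket{\pi_{i-1}}$ to $\ket{\pi_i}$.
The following two statements make up Theorem~\ref{thm:intro}.
They are proved, together with Lemma~\ref{lem:overlap}, in Appendix~\ref{app:final}.

\begin{theorem}[Quantum random-scan Metropolis sampler]\label{thm:main}
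Under the hypotheses of Theorem~\ref{thm:intro}, Algorithm~\ref{alg:main} prepares $\ket\pi$ to error $\varepsilon$ with $O(\Delta\sqrt\kappa\,d\log^3(\kappa d/\varepsilon))$ local queries.
\end{theorem}

\begin{corollary}[Warm start]\label{cor:warm}
From a $\beta$-warm start, $\ket\pi$ can be prepared to error $\varepsilon$ with $O(\Delta\sqrt{\beta\kappa d}\log^2(\beta/\varepsilon))$ evaluation queries.
If only copies of $\ket\mu$ are supplied, then $O(\beta\log(1/\varepsilon))$ copies and $O(\beta\Delta\sqrt{\kappa d}\log^2(\beta/\varepsilon))$ evaluation queries give trace distance at most $\varepsilon$.
\end{corollary}

\appendix

\section{Algorithm details}\label{app:algorithm}

The sampler is stated in the coordinates where $L=1$ and $x_0=0$.

\begin{algorithm}[H]
\caption{$\textsc{QRandomScanMetropolis}(\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\nabla f(0)$, unless it is known to vanish.
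\State Prepare $\ket{\pi_0}$ for $\pi_0=N(-\nabla f(0),I)$. If $\kappa=1$, return this state.
\For{$i=1,\dots,s$, with the schedule \eqref{eq:schedule}}
\State Apply Lemma~\ref{lem:amplify} from $\ket{\pi_{i-1}}$ to $\ket{\pi_i}$, with $p=1/2$ and $\eta=\varepsilon/(2s)$.
\EndFor
\State Return the position register.
\Statex Each of the $K$ phase shifts in the loop is implemented by Lemma~\ref{lem:filter}, for the corresponding potential, with $r=\lceil\log_2(4K/\varepsilon)\rceil$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Finding a center]\label{rem:center}
\normalfont
This step is not needed under the convention of \cite{LWJ26}.
If only an arbitrary point $y_0$ is given, accelerated gradient descent \cite[Section 2.2]{Nes04} uses $n$ gradients to find $y_n$ with
$f(y_n)-f(x^\star)\le\|y_0-x^\star\|^2e^{-n/\sqrt\kappa}$, where $x^\star$ is the minimizer.
We have $\|\nabla f(y)\|^2\le2(f(y)-f(x^\star))$, and one gradient costs at most $\Delta d$ local queries.
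So a valid $x_0$ costs $O(\Delta\sqrt\kappa\,d\log(2+\kappa\|y_0-x^\star\|^2))$ local queries.
\end{remark}

\section{Proof details}\label{app:proofs}

\subsection{The split Poincar\'e inequality}\label{app:split}

Put $\partial_m^*v:=-\partial_mv+v\,\partial_mf=-\partial_m(v\pi)/\pi$.
Integration by parts gives $\langle h,\partial_m^*v\rangle_\pi=\langle\partial_mh,v\rangle_\pi$ whenever $v\in C_c^\infty$ and $h$ has a weak derivative $\partial_mh$.
Let $H:=\sum_m\partial_m^*\partial_m$.
We use the standard fact that
\begin{equation}\label{eq:dense}
\{Hu:u\in C_c^\infty(\R^d)\}\ \text{is dense in the mean-zero subspace of }L^2(\pi);
\end{equation}
see \cite[Lemma 3]{CFM04}.
Since our $f$ need not be twice differentiable everywhere, we check \eqref{eq:dense} after the proof.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $u\in C_c^\infty$, and write $u_i,u_{ij}$ for its partial derivatives.
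We have $\partial_j\partial_i^*v=\partial_i^*\partial_jv+v\,\partial_{ij}f$ almost everywhere.
Two integrations by parts therefore give Bochner's identity
\begin{equation}\label{eq:bochner}
\langle\partial_i^*u_i,\partial_j^*u_j\rangle_\pi=\|u_{ij}\|_\pi^2+\int(\partial_{ij}f)\,u_iu_j\dd\pi .
\end{equation}
Set $a_m:=(\|u_{mm}\|_\pi^2+\|u_m\|_\pi^2)^{1/2}$.
The case $i=j=m$, with $\partial_{mm}f\le1$, shows that $\|\partial_m^*u_m\|_\pi\le a_m$.
Summing \eqref{eq:bochner} over all $i,j$, and using $\nabla^2f\succeq\lambda I$ and $\lambda\le1$, shows that $\|Hu\|_\pi^2\ge\lambda\sum_ma_m^2$.
Hence, with $B_m:=\|g-g_m\|_\pi+\|\partial_mg_m\|_\pi$,
\begin{align*}
\langle g,Hu\rangle_\pi
&=\sum_m\Bigl(\langle g-g_m,\partial_m^*u_m\rangle_\pi+\langle\partial_mg_m,u_m\rangle_\pi\Bigr)\\
&\le\sum_mB_ma_m
\le\Bigl(\frac1\lambda\sum_mB_m^2\Bigr)^{1/2}\|Hu\|_\pi .
\end{align*}
By \eqref{eq:dense} we may let $Hu\to g-\E_\pi g$, which proves the lemma.
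\end{proof}

\begin{proof}[Proof of \eqref{eq:dense}]
Each $Hu$ has mean zero, so it suffices to show that any $h\in L^2(\pi)$ orthogonal to all $Hu$ is constant.
Put $\varphi:=h\pi$.
Orthogonality says that $\operatorname{div}\nabla\varphi=-\operatorname{div}(\varphi\nabla f)$ as distributions.
Both $\varphi$ and $\varphi\nabla f$ lie in $L^2(\R^d)$, because $\pi$ and $\pi\|\nabla f\|^2$ are bounded.
Taking Fourier transforms gives $\nabla\varphi\in L^2(\R^d)$, so $h\in W^{1,2}_{\rm loc}$.
Consequently $\int\langle\nabla h,\nabla u\rangle\dd\pi=0$ for every compactly supported $u\in W^{1,2}$.
For $u=\chi^2h$ with $\chi\in C_c^\infty$, this reads
\[
\int\|\nabla(\chi h)\|^2\dd\pi=\int h^2\|\nabla\chi\|^2\dd\pi .
\]
Take $\chi=1$ on the ball of radius $n$, with $\|\nabla\chi\|\le1/n$ everywhere.
Letting $n\to\infty$ gives $\nabla h=0$.
\end{proof}

\subsection{The Metropolis spectral gap}\label{app:gap}

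\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Both sides are continuous on $L^2(\pi)$ and add over real and imaginary parts.
We may therefore assume that $g$ is real and in $C_c^\infty$.
Fix $m$, and define
\[
b(x):=\max\{-1,\min\{1,\partial_mf(x)\}\},\qquad\rho(z):=\max\{0,1-|z|\},
\]
\[
g_m(x):=\int_{-1}^1\rho(z)\,g\bigl(x+(z-b(x))e_m\bigr)\dd z .
\]
The functions $b$ and $g_m$ are bounded and Lipschitz, and $0\le\partial_mb\le1$ almost everywhere.
Write $\delta_x(z):=g(x+(z-b(x))e_m)-g(x)$.
Using $\int\rho=1$ for the first identity below, and the chain rule and an integration by parts in $z$ for the second, we get
\[
g_m(x)-g(x)=\int_{-1}^1\rho(z)\delta_x(z)\dd z,
\qquad
\partial_mg_m(x)=-\bigl(1-\partial_mb(x)\bigr)\int_{-1}^1\rho'(z)\delta_x(z)\dd z .
\]
Since $|\rho|,|\rho'|\le1$, both are at most $M_m(x):=\int_{-1}^1|\delta_x(z)|\dd z$ in absolute value.

Now consider a step $t=z-b(x)$ with $|z|\le1$, so that $|t|\le2$.
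If $\partial_mf(x)>b(x)$, then $b(x)=1$ and $t\le0$.
If $\partial_mf(x)<b(x)$, then $b(x)=-1$ and $t\ge0$.
In every case $t\,\partial_mf(x)\le t\,b(x)$, and smoothness gives
\[
f(x+te_m)-f(x)\le t\,b(x)+\frac{t^2}2=\frac{z^2-b(x)^2}2\le\frac12 .
\]
Thus $\alpha(x,m,t)\ge e^{-1/2}\ge1/2$ for these steps.
By Cauchy--Schwarz,
\[
M_m(x)^2\le2\int_{-1}^1\delta_x(z)^2\dd z\le4\int_{-2}^2\alpha(x,m,t)\,|g(x+te_m)-g(x)|^2\dd t .
\]
Comparing with \eqref{eq:dirichlet} gives $\sum_m\|M_m\|_\pi^2\le32d\,\cE(g)$.
Lemma~\ref{lem:split} now yields
$\Var_\pi(g)\le4\kappa\sum_m\|M_m\|_\pi^2\le128\,\kappa d\,\cE(g)$.
\end{proof}

\subsection{Coherent update and phase shifts}\label{app:walk}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
The rotation angle is determined by
\[
f(x+te_m)-f(x)=\sum_{a\in D_m}\bigl[\psi_a((x+te_m)_{S_a})-\psi_a(x_{S_a})\bigr].
\]
Write these clause values into work registers with $2\Delta$ queries, padding with unused queries when $|D_m|<\Delta$.
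Rotate the coin, and erase the values with $2\Delta$ inverse queries.
An inverse query is a query conjugated by $z\mapsto-z$.
Reversing the rotation gives $V^\dagger$.

By \eqref{eq:balance}, the function $T\sqrt\pi$ is invariant under $J$.
So $JT(g\sqrt\pi)$ is the function $T\sqrt\pi$ multiplied by $g(x+cte_m)$.
Applying $T^\dagger$ gives
\[
A(g\sqrt\pi)(x)=\frac{\sqrt{\pi(x)}}{4d}\sum_{m,c}\int_{-2}^2\alpha_c(x,m,t)\,g(x+cte_m)\dd t=\sqrt{\pi(x)}\,(Pg)(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
By Lemma~\ref{lem:update} and Proposition~\ref{prop:gap}, $A$ fixes $\ket\pi$, and its spectrum on $\ket\pi^\perp$ lies in $[-1,1-1/(128\kappa d)]$.

We have $WT=2TA-JT$ and $W^{-1}T=JT$, so $(W+W^{-1})T=2TA$.
The operators $A_n:=T^\dagger W^nT$ therefore satisfy $A_0=I$, $A_1=A$, and $A_{n+1}+A_{n-1}=2A_nA$.
Hence $A_n=\cos(n\arccos A)$.
Put $N:=\lceil32\sqrt{\kappa d}\rceil$ and $F:=\frac1N\sum_{n=0}^{N-1}A_n$.
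If $\cos\omega\le1-1/(128\kappa d)$, then
\[
\Bigl|\frac1N\sum_{n=0}^{N-1}\cos n\omega\Bigr|\le\frac2{N|1-e^{\mathrm i\omega}|}=\frac2{N\sqrt{2-2\cos\omega}}\le\frac12 .
\]
By the spectral theorem, $F$ fixes $\ket\pi$, preserves $\ket\pi^\perp$, and has norm at most $1/2$ there.

Take a counter $n\in\{0,\dots,N-1\}$, initially in uniform superposition, and apply $V^\dagger W^nV$ controlled on $n$.
Projecting the ancillas onto their initial state leaves the operator $F$ on the position register.
The reflection $2TT^\dagger-I$ is a query-free reflection conjugated by $V$.
So a controlled $W$ costs $8\Delta$ queries, and this circuit costs $O(N\Delta)$.
Let $G$ run the circuit $r$ times, with fresh ancillas each time.
Then $\Pi G\ket\phi\ket0=(F^r\ket\phi)\ket0$ for every $\ket\phi$.
Since $G$ is unitary, both displayed claims of the lemma follow.

Finally, $G^\dagger e^{\mathrm i\theta\Pi}G=I+(e^{\mathrm i\theta}-1)G^\dagger\Pi G$.
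This multiplies $\ket\pi\ket0$ by $e^{\mathrm i\theta}$, and it moves $\ket\phi\ket0$ by at most $2^{1-r}\|\phi\|$ when $\ket\phi\perp\ket\pi$.
\end{proof}

\subsection{Annealing path and final sampler}\label{app:final}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
With $\tau:=(\lambda_i-\lambda)/(1-\lambda)\in[0,1]$, the Hessian $\nabla^2f_i=(1-\tau)\nabla^2f+\tau I$ lies between $\lambda_iI$ and $I$.
The gradient of $q-f$ is $(1-\lambda)$-Lipschitz and vanishes at $0$.
Also $\lambda_{i-1}/\lambda_i\le e^{1/(2\sqrt d)}\le1+1/\sqrt d$.
Hence
\[
\|\nabla(f_{i-1}-f_i)(x)\|\le(\lambda_{i-1}-\lambda_i)\|x\|\le\lambda_i\|x\|/\sqrt d .
\]
Let $\sigma^2:=\E_{\pi_i}\|x\|^2$.
Since $\|\nabla f_i(0)\|=\|\nabla f(0)\|\le\sqrt{\lambda_id}$, integration by parts and strong convexity give
\[
d=\E_{\pi_i}\langle\nabla f_i(x),x\rangle\ge\lambda_i\sigma^2-\sqrt{\lambda_id}\,\sigma\ge\tfrac12(\lambda_i\sigma^2-d).
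\]
So $\lambda_i\sigma^2\le3d$.
Apply Lemma~\ref{lem:split} to $f_{i-1}$, which is $\lambda_i$-strongly convex, with $g=g_1=\dots=g_d=\sqrt{\pi_i/\pi_{i-1}}$.
As $\nabla g=\frac12g\,\nabla(f_{i-1}-f_i)$, we obtain
\[
1-\langle\pi_{i-1}|\pi_i\rangle^2=\Var_{\pi_{i-1}}(g)
\le\frac1{4\lambda_i}\,\E_{\pi_i}\|\nabla(f_{i-1}-f_i)\|^2
\le\frac{\lambda_i\sigma^2}{4d}\le\frac34 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At most $\Delta d$ clauses have $S_a\ne\emptyset$, so $\nabla f(0)$ costs at most $\Delta d$ queries.
Preparing $\ket{\pi_0}$ then costs none.
This settles the case $\kappa=1$, so let $\kappa>1$.

Suppose first that all phase shifts are exact.
By Lemmas~\ref{lem:amplify} and~\ref{lem:overlap}, stage $i$ is a unitary that maps $\ket{\pi_{i-1}}$ to within $\varepsilon/(2s)$ of $\ket{\pi_i}$, up to a phase.
The output is thus within $\varepsilon/2$ of $\ket\pi$, up to a phase.
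The number of phase shifts is $K=O(s\log(s/\varepsilon))$.

Each $f_i$ is $1$-smooth and $\lambda$-strongly convex.
It is a known multiple of $f$ plus a known quadratic, so its coin rotation also costs $4\Delta$ queries.
Lemma~\ref{lem:filter} therefore applies to every $\pi_i$.
Replace the exact phase shifts by their implementations, from the last to the first.
Each replacement is made on an input whose ancillas are in $\ket0$, so it changes the output by at most $2^{1-r}\le\varepsilon/(2K)$.
The total error is at most $\varepsilon$.
Since $s=\lceil2\sqrt d\ln\kappa\rceil$, the number of queries is
\[
\Delta d+O\bigl(Kr\Delta\sqrt{\kappa d}\bigr)
=O\bigl(\Delta\sqrt\kappa\,d\,\log^3(\kappa d/\varepsilon)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
From $\pi\ge\mu/\beta$ we get $p:=\langle\mu|\pi\rangle=\int\sqrt{\mu\pi}\ge\beta^{-1/2}$.
Apply Lemma~\ref{lem:amplify} once, with this lower bound and $\eta=\varepsilon/2$.
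It uses $K=O(\sqrt\beta\log(1/\varepsilon))$ phase shifts.
Those about $\ket\mu$ come from the preparation circuit and its inverse.
Those about $\ket\pi$ come from Lemma~\ref{lem:filter} with $r=\lceil\log_2(4K/\varepsilon)\rceil$.
As above, the error is at most $\varepsilon$ and the cost is $O(Kr\Delta\sqrt{\kappa d})$.

If only copies are supplied, apply $G$ to $\ket\mu\ket0$ and measure $\Pi$.
By Lemma~\ref{lem:filter}, $\Pi G\ket\mu\ket0=p\ket\pi\ket0+\xi$, where $\xi\perp\ket\pi\ket0$ and $\|\xi\|\le2^{-r}$.
The measurement succeeds with probability at least $1/\beta$, and then leaves a state within trace distance $\sqrt\beta\,2^{-r}$ of $\ket\pi$.
Take $r=\lceil\log_2(2\sqrt\beta/\varepsilon)\rceil$, and return the first success among $\lceil\beta\ln(2/\varepsilon)\rceil$ trials.
All trials fail with probability at most $\varepsilon/2$, so the total error is at most $\varepsilon$.
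\end{proof}

\end{document}
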